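# A Dimension-Free Number of Queries for Exact and Infinity-Distance Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism gives pure differential privacy. A sampler inherits this guarantee if its density has small multiplicative error at every point, that is, small infinity distance. For a $G$-Lipschitz convex potential with a quadratic regularizer of strength $\mu$, about $G^2/\mu$ queries suffice in total variation, but the known polynomial bounds in infinity distance have extra polynomial factors of the dimension $d$. We show that these factors are unnecessary. Our main tool draws an exact sample from any $1$-Lipschitz tilt of a standard Gaussian with $O(1)$ expected value and gradient queries, in every dimension. On a convex body of diameter $D$, it gives infinity distance $\varepsilon$ with $O((1+G^2\min\{1/\mu,D^2\})\log(2+GD/\varepsilon))$ expected queries. It also gives exact samples at a cost polynomial in $GD$ alone. On $\mathbb R^d$, smooth strongly log-concave targets with condition number $\kappa$ can be sampled in infinity distance with $\tilde O(\kappa\sqrt d)$ expected queries. Finally, we prove that the Gaussian tilt problem needs $\Omega(\sqrt d)$ queries if only gradients are available.

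## I. Introduction

Sampling from a density proportional to $e^{-f}$ is a basic step in Bayesian inference and private learning. When $f$ is a scaled empirical loss, this density defines the exponential mechanism [1]. For convex losses it attains the optimal excess risk under pure differential privacy (DP) [2].

Small total variation error does not preserve pure DP, because a very rare output can still identify a record. The appropriate error is the *infinity distance*, the largest absolute log-ratio between the sampled and target densities.

Existing bounds suggest that this requirement is expensive. In total variation, a regularized Lipschitz potential can be sampled with $\tilde O(1+G^2/\mu)$ queries [7], and a smooth strongly convex one with $\tilde O(\kappa\sqrt d)$ queries [8], [9]. In infinity distance, all polynomial bounds that we know are at least linear in $d$ [2]–[6]. To our knowledge, it has been open whether a polynomial factor of $d$ is necessary in the Lipschitz case.

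The obstacle appears already for $e^{-F}\gamma$, where $\gamma$ is the standard Gaussian and $F$ is $1$-Lipschitz. At most points, $F$ is within a constant of its mean. On rare sets, however, the density can exceed $\gamma$ by a factor $e^{\Omega(\sqrt d)}$. Fast samplers truncate these sets away. Exact samplers shrink the Gaussian by a factor $\sqrt d$, which multiplies the number of steps by $d$.

We avoid both losses. One gradient query produces a proposal that dominates the target everywhere, up to a constant. Its density cannot be evaluated, so we construct a random acceptance weight that corrects it exactly.

Our contributions are as follows.

- We sample Lipschitz and mildly curved tilts of a Gaussian exactly, with $O(1)$ expected queries and no convexity assumption (Theorem 1).
- We remove the dimension from the query complexity of infinity-distance and exact sampling on convex bodies (Theorems 2 and 3).
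- We obtain infinity-distance guarantees on all of $\mathbb R^d$, with $O(d)$ arithmetic operations per query. They match the total variation bounds above up to logarithms (Theorem 4).
- We show that Theorem 1 fails without value queries (Theorem 5).

Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV presents the tilt sampler. Secs. V and VI apply it to convex bodies and to the whole space. Sec. VII gives the lower bound and Sec. VIII concludes. The proofs are in the Appendix.

## II. Related Work

### A. Sampling in Infinity Distance

Bassily, Smith and Thakurta [2] gave a polynomial-time grid walk for Lipschitz log-concave densities. Mangoubi and Vishnoi [3] converted total variation guarantees to infinity distance. Their conversion needs an error exponentially small in $d$, so even a sampler with logarithmic dependence on its error loses a factor of $d$. Lin et al. [4] obtained pure DP by perturbing a very accurate sample.

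Kook and Zhang [5] sampled well-rounded convex bodies in Rényi-infinity divergence with $\tilde O(d^3)$ membership queries. Kook and Vempala [6] treated general log-concave functions. These results need no Lipschitz bound and can be better than ours when $GD$ is very large. Like [5], we use reversibility to turn mixing from every starting point into a pointwise density bound.

Ganesh and Talwar [10] analyzed Langevin discretizations at finite Rényi orders. The pure DP guarantee for Langevin diffusion in [11] concerns its infinite-time limit.

### B. The Proximal Sampler

The proximal sampler [12], [13] reduces sampling to Gaussian tilts whose variance is a step size $\eta$. Exact implementations take $\eta\approx1/(\beta d)$ for $\beta$-smooth potentials [12] and $\eta\approx1/(G^2d)$ for Lipschitz potentials [14].

Approximate implementations allow $\eta\approx1/G^2$ [7] and $\eta\approx1/(\beta\sqrt d)$ [8], up to logarithms of the error. The method of [7] needs only stochastic values, and that of Chen et al. [15] needs only gradients. We implement these larger steps exactly, using both values and gradients.

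### C. Exact Simulation

We use the Gaussian rotation identity of Maurey and Pisier [16]. It also underlies the concentration bound in [8] and the clipped estimators in [15]. Jacob and Thiery [17] showed that unbounded unbiased estimators cannot in general be turned into nonnegative ones, which is an obstacle to simply removing the clipping.

Our acceptance weight inserts the proposal into a batch of fresh draws, an exchangeability device familiar from particle MCMC [18]. Theorem 3 also uses annealing [19] and Huber's Bernoulli factory [20]. For finite state spaces, Göbel et al. [21] derived perfect sampling from rapid mixing by a different argument.

## III. Preliminaries

### A. Query Model and Infinity Distance

A query at $x$ returns $f(x)$ and a gradient $\nabla f(x)$. For nonsmooth convex $f$, the latter is a fixed measurable choice of subgradient. We count expected queries to $f$ and allow exact real arithmetic, including Gaussian draws. The domain and the regularizer are known. All constants in $O(\cdot)$ are absolute, and $\gamma=\mathcal N(0,I_d)$.

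**Definition 1.** For mutually absolutely continuous probability measures,
$$d_\infty(q,p)=\operatorname{ess\,sup}\Big|\log\frac{dq}{dp}\Big|.$$
Otherwise $d_\infty(q,p)=\infty$. An algorithm is $\varepsilon_0$-DP if its output laws on datasets differing in one record are within infinity distance $\varepsilon_0$.

### B. The Proximal Step

Let $K$ be a convex body or $\mathbb R^d$, let $f$ be convex, and let
$$p(x)\propto \exp\big(-f(x)-\tfrac\mu2\|x\|^2\big)\mathbf 1_K(x).\tag{1}$$
From $x$, the proximal kernel $P$ draws $y\sim\mathcal N(x,\eta I)$. It then draws $x'$ with density proportional to
$$\exp\Big(-f(x')-\frac{\|x'-c\|^2}{2s^2}\Big)\mathbf 1_K(x'),\qquad s^2=\frac1{\mu+1/\eta},\quad c=\frac{s^2y}{\eta}.\tag{2}$$
This is a two-block Gibbs sampler, so $P$ is reversible for $p$. If the initial law has density $h_0$ with respect to $p$, the law after $T$ steps therefore has density
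$$h_T(x)=P^Th_0(x)=\mathbb E[h_0(X_T)\mid X_0=x].\tag{3}$$

**Lemma 1 (Contraction; see [13], [22]).** Let $\theta=1/(1+\eta\mu)$. Chains started at $x$ and $x'$ can be coupled so that $\|X_T-X'_T\|\le\theta^T\|x-x'\|$ almost surely.

A proof is recalled in Appendix A. We also use two published results.

**Fact 1 (Caffarelli [23]).** The restriction of $\mathcal N(c,s^2I)$ to a convex body, normalized, is the image of $\gamma$ under an $s$-Lipschitz map.

**Fact 2 (Huber [20]).** Let $C>1$ and $\delta\in(0,1)$ be known. Given a coin of unknown bias $b$ with $Cb\le1-\delta$, one can flip a coin of bias exactly $Cb$ using at most $9.5C/\delta$ expected flips.

## IV. Exact Sampling of Gaussian Tilts

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ is locally Lipschitz, and almost everywhere
$$\|\nabla F(u)\|\le1+\frac{\|u\|}{8\sqrt d}.$$

### A. The Proposal

For $x,z\in\mathbb R^d$ and $t\in[0,1]$, define
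$$y_t=x\cos\tfrac{\pi t}2+z\sin\tfrac{\pi t}2,\qquad v_t=-x\sin\tfrac{\pi t}2+z\cos\tfrac{\pi t}2.$$
The rotation $(x,z)\mapsto(y_t,v_t)$ preserves $\gamma\otimes\gamma$. Put $g=\frac\pi2\nabla F$ and $Z(t)=\langle g(y_t),v_t\rangle$. By Rademacher's and Fubini's theorems, for almost every $(x,z)$,
$$\int_0^1Z(t)\,dt=F(z)-F(x)=:\bar Z.\tag{4}$$

Tilting $\gamma\otimes\gamma$ by $e^{\bar Z}$ gives $x$ the desired law. Tilting by $e^{Z(t)}$ is easy, because $Z(t)$ is linear in $v_t$. By Jensen's inequality, $\int_0^1e^{Z(t)}dt\ge e^{\bar Z}$, so the easy tilt at a random time dominates the desired one.

Two value queries reveal $\bar Z$. We can then evaluate
$$Y(t)=(1+Z(t)-\bar Z)_+,\qquad\text{which satisfies}\quad\int_0^1Y(t)\,dt\ge1.\tag{5}$$
We would like to accept in proportion to $Y(t)/\int Y$, but the integral is unknown.

### B. The Acceptance Weight

Let $Y_0$ and $Y_{k,i}$, for $k\ge0$ and $1\le i\le2^k$, be nonnegative numbers. Define
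$$M_k=2^{-k}\sum_iY_{k,i},\qquad M_k^+=M_k+2^{-k}(Y_0-Y_{k,1}),\qquad \phi(u)=\min\{1,(4u-1)_+\}.$$
Thus $M_k^+$ is the mean of batch $k$ after its first entry is replaced by $Y_0$. Let $N$ be the first $k$ with $M_k\ge1/2$. With the convention $0/0=0$, set
$$\rho=\sum_{k=0}^N\Big[\prod_{j<k}\big(1-\phi(M_j)\big)\Big]\frac{Y_0\,\phi(M_k^+)}{M_k^+}.\tag{6}$$

**Lemma 2 (Exact normalization).** The weight always satisfies $0\le\rho\le4Y_0+32Y_0^2$. Suppose that $Y_0$ and the $Y_{k,i}$ are i.i.d., with mean at least $1$ and second moment $m_2<\infty$. Then $\mathbb E\rho=1$, and batches $0,\dots,N$ contain at most $1+32m_2$ entries in expectation.

The proof is in Appendix B.

### C. The Algorithm

> **Algorithm 1.** Repeat the following trial until it returns.
>
> 1. Draw $t$ uniformly from $[0,1]$ and $y\sim\mathcal N(0,(1-\frac1{12d})^{-1}I)$. Query $g(y)$ and draw $v\sim\mathcal N(g(y),I)$.
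> 2. Set $x=y\cos\frac{\pi t}2-v\sin\frac{\pi t}2$ and $z=y\sin\frac{\pi t}2+v\cos\frac{\pi t}2$. Query $F(x)$ and $F(z)$.
> 3. Set $Y_0=Y(t)$. Form the batches by evaluating (5) at fresh uniform times, and compute $\rho$ by (6).
> 4. Return $x$ with probability $\rho\,e^{\bar Z-7}/W$, where
> $$W=\big(1-\tfrac1{12d}\big)^{d/2}\exp\Big(\frac{\|y\|^2}{24d}+\langle g(y),v\rangle-\frac{\|g(y)\|^2}2\Big).$$

**Theorem 1.** Under Assumption 1, Algorithm 1 is well defined and returns an exact sample from the law proportional to $e^{-F}\gamma$. In expectation it uses $O(1)$ queries and $O(d)$ arithmetic operations.

The proof is in Appendix C.

**Remark.** An atypical pair $(x,z)$ may need large batches. The algorithm detects this from its own draws and pays for it only when such a pair is proposed. No event is truncated.

## V. Analysis on a Convex Body

**Assumption 2.** The set $K$ is a convex body of diameter $D$, the function $f$ is convex and $G$-Lipschitz on $K$, and $\mu\ge0$.

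Write $\Gamma=G^2\min\{1/\mu,D^2\}$.

### A. Sampling in Infinity Distance

Theorem 1 implements (2) exactly with $\eta=1/G^2$. By Lemma 1, each step then shrinks the Lipschitz constant of $\log h_T$ by the factor $\theta$.

**Theorem 2.** Under Assumption 2, for every $\varepsilon\in(0,1]$, one can sample from a law $q$ with $d_\infty(q,p)\le\varepsilon$ using
$$O\big((1+\Gamma)\log(2+GD/\varepsilon)\big)$$
expected queries.

The proof is in Appendix D.

**Corollary 1 (Exponential mechanism).** Let $0\in K$, and let each of $n$ records define a convex $L$-Lipschitz loss $\ell_i$. For $\varepsilon_0\le1$, take
$$f=\frac{\varepsilon_0}{4LD}\sum_i\ell_i,\qquad \mu=\frac d{D^2},\qquad \varepsilon=\frac{\varepsilon_0}4.$$
The sampler of Theorem 2 is $\varepsilon_0$-DP. It makes $O((1+n^2\varepsilon_0^2/d)\log(2+n))$ expected queries to the empirical loss. Its expected excess empirical risk is $O(LDd/(n\varepsilon_0))$.

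For $n\varepsilon_0\ge d$, this risk is optimal [2]. The corollary is also proved in Appendix D.

### B. Exact Sampling

Let $\nu\propto e^{-\mu\|x\|^2/2}\mathbf 1_K$ and $p_\lambda\propto e^{-\lambda f}\nu$ for $\lambda\in[0,1]$. Fix $x_\circ\in K$ and put $B=\max\{1,GD\}$. Let $Q_\lambda$ consist of $k$ proximal steps for $p_\lambda$, where $\theta^kGD\le1/8$. Appendix D shows that we may assume $\mu\ge1/D^2$, so such a $k$ exists.

> **Algorithm 2.** Draw $x\sim\nu$ and let $\lambda$ run from $0$ to $1$.
>
> - At rate $J(x)=f(x)-f(x_\circ)+B$, replace $x$ by a draw from $Q_\lambda(x,\cdot)$.
> - At rate $\frac14+Q_\lambda f(x)-Q_\lambda f(x_\circ)$, abandon the run and start again.
>
> Return $x$ when $\lambda$ reaches $1$.

The second rate cancels exactly the bias caused by incomplete mixing. Its value is unknown, but Fact 2 lets us simulate it.

**Theorem 3.** Under Assumption 2, one can draw an exact sample from $p$ using
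$$O\big((1+\Gamma)(1+G^2D^2)\log(2+GD)\big)$$
expected queries.

The proof is in Appendix E.

**Discussion of implementation.** Theorems 2 and 3 evaluate the map in Fact 1 and its derivative. This costs no queries to $f$. The map acts coordinatewise when $K$ is a box, but we do not claim that it is efficiently computable for general $K$. The next section needs no such map.

## VI. Analysis on the Whole Space

**Assumption 3.** Here $K=\mathbb R^d$ and $\mu>0$. The function $f$ is convex, $\|\nabla f(0)\|\le G$, and for all $x,x'$,
$$\|\nabla f(x)-\nabla f(x')\|\le G+\beta\|x-x'\|.$$

This covers Lipschitz potentials, smooth potentials and their sums.

On an unbounded domain, a fixed number of proximal steps can leave an unbounded density ratio, even for a Gaussian target. We therefore randomize the number of steps and let longer runs supply the more distant points. The chain runs on a slightly widened target, which compensates for the rarity of long runs.

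**Theorem 4.** Under Assumption 3, let $\Lambda=1+(G^2+\beta\sqrt d)/\mu$. For every $\varepsilon\in(0,1]$, one can sample from a law $q$ on $\mathbb R^d$ with $d_\infty(q,p)\le\varepsilon$ using
$$O\big(\Lambda\,\log(2+\beta/\mu)\,\log(2\Lambda d/\varepsilon)\big)$$
expected queries and $O(d)$ arithmetic operations per query.

The proof is in Appendix F.

**Remark I.** For Lipschitz $f$ we have $\beta=0$, and the dimension enters only through one logarithm.

**Remark II.** Let $V$ be $\mu$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\mu$. Place the origin at a point where $\|\nabla V\|\le\sqrt\mu$, which gradient descent can find. Taking $f=V-\frac\mu2\|x\|^2$ and $G=\sqrt\mu$ gives $O(\kappa\sqrt d\,\log(2\kappa)\log(2\kappa d/\varepsilon))$ queries for the target $e^{-V}$.

## VII. Necessity of Value Queries

In total variation, gradients alone suffice for high-accuracy sampling of Gaussian tilts [15]. Each trial of Algorithm 1 also uses two function values, and they cannot be dispensed with.

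**Theorem 5.** Suppose that an algorithm receives only gradients. Suppose also that, for every $1$-Lipschitz $F$, its output is within infinity distance $1$ of the law proportional to $e^{-F}\gamma$. Then it makes at least $(\lfloor\sqrt d/6\rfloor-1)/4$ expected queries when $F=0$.

The proof, in Appendix G, uses nonconvex functions.

## VIII. Conclusion and Future Work

For Lipschitz log-concave targets, a pointwise density guarantee costs no polynomial factor of the dimension in expected queries. The large steps of the proximal sampler can be implemented exactly, and on a convex body the entire target can be sampled exactly.

Several questions remain. We have not shown that the dependence on $G$, or the factor $\sqrt d$ in the smooth case, is optimal. The constants are large and have not been tuned. The privacy guarantee covers the output but not the random running time, so worst-case query bounds would be valuable. An efficient implementation for general convex bodies is also open.

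## Appendix

We repeatedly use Wald's identity: the expected cost of i.i.d. trials up to a stopping time equals the expected number of trials times the expected cost of one trial.

### A. Proof of Lemma 1

Use the same Gaussian increment in both chains, so that $y-y'=x-x'$. First suppose that $K=\mathbb R^d$ and that $\nabla f$ is Lipschitz. The two potentials in (2) are $(\mu+1/\eta)$-strongly convex, and their gradients differ by $(y-y')/\eta$.

Run their Langevin diffusions from the same point with the same Brownian motion. Their distance $r$ satisfies
$$\dot r\le-(\mu+1/\eta)r+\|y-y'\|/\eta,$$
so it never exceeds $\theta\|y-y'\|$. A weak limit as time tends to infinity couples the two laws (2) within that distance.

In general, replace $f$, extended by $+\infty$ outside $K$, by its Moreau envelopes. The densities converge in $L^1$ by dominated convergence. The couplings are tight, and the distance bound passes to a weak limit. Composing $T$ such couplings proves the lemma. ∎

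### B. Proof of Lemma 2

Put $A_k=\prod_{j<k}(1-\phi(M_j))$. Since $\phi(M_N)=1$, we have $A_k=0$ for $k>N$. Hence (6) may be summed over all $k$, and telescoping gives $\sum_kA_k\phi(M_k)=1$.

*Upper bound.* The function $\phi$ is nondecreasing, is $4$-Lipschitz, and vanishes below $1/4$. Therefore
$$\frac{\phi(M_k^+)}{M_k^+}\le4\phi(M_k^+)\le4\phi(M_k)+16\cdot2^{-k}Y_0.$$
Multiplying by $A_kY_0$ and summing gives $\rho\le4Y_0+32Y_0^2$.

*Cost.* For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$. Thus $\mathbb Ee^{-aY_{k,i}}\le e^{-a+a^2m_2/2}$ for $a\ge0$. Markov's inequality with $a=1/(2m_2)$ gives
$$\Pr(M_k<1/2)\le e^{-2^k/(8m_2)}.$$
In particular, $N<\infty$ almost surely. Batch $k+1$ is drawn only if $M_k<1/2$. The expected number of entries is therefore at most
$$1+\sum_{k\ge0}2^{k+1}e^{-2^k/(8m_2)}\le1+4\int_0^\infty e^{-u/(8m_2)}du=1+32m_2.$$

*Mean.* The variables $Y_0,Y_{k,2},\dots,Y_{k,2^k}$ are exchangeable and have average $M_k^+$. Consequently
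$$\mathbb E\Big[\frac{Y_0\,\phi(M_k^+)}{M_k^+}\Big]=\mathbb E\phi(M_k^+)=\mathbb E\phi(M_k).$$
The factor $A_k$ is independent of $Y_0$ and batch $k$ jointly. By Tonelli's theorem, $\mathbb E\rho=\mathbb E\sum_kA_k\phi(M_k)=1$. ∎

### C. Proof of Theorem 1

Step 2 inverts the rotation, so $(y,v)=(y_t,v_t)$. By Step 1, the triple $(t,x,z)$ has density $W$ with respect to $dt\otimes\gamma\otimes\gamma$. In particular, (4) and (5) hold almost surely.

*The acceptance probability is at most one.* Assumption 1 gives
$$\|g(y)\|^2\le\frac{\pi^2}2\Big(1+\frac{\|y\|^2}{64d}\Big)\le5+\frac{\|y\|^2}{12d}.\tag{7}$$
Also $(1-\frac1{12d})^{d/2}\ge\sqrt{11/12}$. Hence $W\ge e^{Z(t)-3}$.

If $Y_0=0$, then $\rho=0$. Otherwise $Z(t)-\bar Z=Y_0-1$, so $We^{-\bar Z}\ge e^{Y_0-4}$. By Lemma 2,
$$\rho\le4Y_0+32Y_0^2\le\Big(\frac4e+\frac{128}{e^2}\Big)e^{Y_0}\le e^{Y_0+3}.$$
Thus $\rho e^{\bar Z-7}/W\le1$.

*The output is exact.* With respect to $\gamma\otimes\gamma$, the sub-probability density of an accepted pair is
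$$\int_0^1W\cdot\frac{e^{\bar Z-7}}W\,\mathbb E[\rho\mid t,x,z]\,dt=e^{\bar Z-7}\int_0^1\mathbb E[\rho\mid t,x,z]\,dt.$$
In the last integral $t$ is uniform. For fixed $(x,z)$, the variable $Y_0=Y(t)$ and the batch entries are therefore i.i.d. and bounded, with mean at least $1$. By Lemma 2, the integral equals $1$.

The accepted density is thus $e^{-7}e^{-F(x)}e^{F(z)}$. It is a product, so its first marginal is proportional to $e^{-F}\gamma$. By Cauchy–Schwarz, its total mass satisfies
$$e^{-7}\,\mathbb E_\gamma e^{-F}\;\mathbb E_\gamma e^{F}\ge e^{-7}.$$

*The cost is constant.* Given $(x,z)$, equation (4) gives
$$m_2=\int_0^1Y(t')^2dt'\le1+\int_0^1Z(t')^2dt'.$$
Let $\mathbb E_0$ denote expectation with $t,t'$ uniform and $(x,z)\sim\gamma\otimes\gamma$, all independent. The mean of $m_2$ under the proposal is at most
$$1+\mathbb E_0[WZ(t')^2]\le1+(\mathbb E_0W^2)^{1/2}(\mathbb E_0Z(t')^4)^{1/2}.$$
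By rotation invariance and (7), $\mathbb E_0Z(t')^4=3\,\mathbb E_\gamma\|g\|^4=O(1)$. Integrating first over $v_t$ gives
$$\mathbb E_0W^2\le\mathbb E_\gamma e^{\|y\|^2/(12d)+\|g(y)\|^2}\le e^5\Big(1-\frac1{3d}\Big)^{-d/2}\le e^5\sqrt{3/2}.$$
By Lemma 2, a trial makes $O(1)$ expected queries. The expected number of trials is at most $e^7$, and each query is accompanied by $O(d)$ operations. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Reduction to $\mu\ge1/D^2$.* If $\mu<1/D^2$, fix $x_\circ\in K$ and multiply the target by $\exp(-\|x-x_\circ\|^2/(2D^2))$. After a translation, it has the form (1) with curvature $\mu+1/D^2$. Accept a sample from it with probability
$$\exp\Big(\frac{\|x-x_\circ\|^2-D^2}{2D^2}\Big)\in[e^{-1/2},1].$$
This restores the target, costs a constant factor, and at most doubles the infinity distance. We may therefore assume $\mu\ge1/D^2$, so that $\Gamma=G^2/\mu$.

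*One step.* The case $G=0$ needs no queries. Otherwise take $\eta=1/G^2$, so that $sG\le1$. Let $S$ be the map of Fact 1 for the truncated Gaussian in (2). Then $F=f\circ S$ is $1$-Lipschitz, and $S$ carries the law proportional to $e^{-F}\gamma$ to (2).

The image of $\gamma$ under $S$ is absolutely continuous. Hence $\nabla F(u)=DS(u)^\top\nabla f(S(u))$ almost everywhere, and a query to $F$ costs one query to $f$. By Theorem 1, each step is exact and costs $O(1)$ expected queries, whatever its starting point.

*Convergence.* Start from $\nu\propto e^{-\mu\|x\|^2/2}\mathbf 1_K$, which needs no queries. Then $h_0\propto e^f$, so $\log h_0$ is $G$-Lipschitz. By (3) and Lemma 1,
$$h_T(x)\le e^{\theta^TGD}h_T(x')\qquad\text{for all }x,x'\in K.$$
Since $\int h_T\,dp=1$, it follows that $|\log h_T|\le\theta^TGD$. Finally,
$$\theta=1-\frac1{1+\Gamma}\le e^{-1/(1+\Gamma)},$$
so $T=\lceil(1+\Gamma)\log(2+GD/\varepsilon)\rceil$ steps suffice. ∎

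*Proof of Corollary 1.* Replacing one record changes $f$ by a function whose oscillation on $K$ is at most $\varepsilon_0/2$. The two targets are therefore within infinity distance $\varepsilon_0/2$. Each sampler adds at most $\varepsilon_0/4$, which proves privacy.

The query bound follows from $GD=n\varepsilon_0/4$. A log-concave density proportional to $e^{-V}$ satisfies the standard inequality $\mathbb EV-\min V\le d$ (see, e.g., [7]). Since $\frac\mu2\|x\|^2\le d/2$ on $K$, we get $\mathbb E_pf-\min f\le3d/2$. Passing from $p$ to $q$ multiplies this by at most $e^{1/4}$. Rescaling by $4LD/(n\varepsilon_0)$ gives the risk bound. ∎

### E. Proof of Theorem 3

Apply the reduction of Appendix D and keep $\eta=1/G^2$. Each $\lambda f$ is convex and $G$-Lipschitz. A draw from $Q_\lambda(x,\cdot)$ therefore costs $O(k)$ expected queries, where $k=O((1+\Gamma)\log(2+GD))$.

Put $a_\lambda(x)=Q_\lambda f(x)-Q_\lambda f(x_\circ)$. Lemma 1 gives $|a_\lambda|\le1/8$. The abandonment rate thus lies in $[1/8,3/8]$, and $J\in[0,2B]$. A run survives with probability at least $e^{-3/8}$.

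*Exactness.* Let $m_\lambda$ be the sub-probability law of the state of a run that has survived to $\lambda$. It solves the forward equation
$$\partial_\lambda m_\lambda=(Jm_\lambda)Q_\lambda-\big(J+\tfrac14+a_\lambda\big)m_\lambda,\qquad m_0=\nu.\tag{8}$$
The rates are bounded, so Grönwall's inequality in total variation shows that the solution is unique.

If $m_\lambda$ is a multiple of $p_\lambda$, reversibility gives $(Jm_\lambda)Q_\lambda=(Q_\lambda J)\,m_\lambda$. Also $a_\lambda=Q_\lambda J-Q_\lambda J(x_\circ)$. The right side of (8) then equals
$$\big(Q_\lambda J(x_\circ)-\tfrac14-J\big)m_\lambda.$$
Hence the solution is
$$m_\lambda=\exp\Big(\int_0^\lambda\big(Q_uJ(x_\circ)-\tfrac14\big)du\Big)\,e^{-\lambda J}\nu,$$
which is indeed a multiple of $p_\lambda$. A surviving run has law $p_1=p$.

*Simulating the rates.* For jumps, use a Poisson clock of rate $2B$ and accept each tick with probability $J(x)/(2B)$. For abandonment, use a clock of rate $1$ and a coin of bias $\frac14+a_\lambda(x)$, built as follows.

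Draw $X\sim Q_\lambda(x,\cdot)$ and $X'\sim Q_\lambda(x_\circ,\cdot)$. Report heads with probability
$$\frac12-\frac{f(X)-f(X')}{2B}\in[0,1].$$
This coin has bias $b=\frac12-a_\lambda(x)/(2B)$. Let $C_1=(\frac12+\frac1{8B})^{-1}$ and $C_2=B+\frac14$. Then
$$1-C_1b=\frac{\frac14+a_\lambda(x)}{C_2}\ge\frac1{10B}.$$
By Fact 2, a coin of bias $1-C_1b$ costs $O(B)$ expected flips. A second application, with multiplier $C_2$ and slack $5/8$, produces the required coin from $O(B)$ of these.

A run therefore uses $O(B^2)$ expected draws from the kernels $Q_\lambda$. The total is $O(B^2k)$ expected queries. ∎

### F. Proof of Theorem 4

Rescale so that $\mu=1$, and subtract a constant so that $f(0)=0$. Assumption 3 and convexity give
$$\|\nabla f(x)\|\le2G+\beta\|x\|,\qquad -G\|x\|\le f(x)\le2G\|x\|+\tfrac\beta2\|x\|^2.\tag{9}$$

*Step 1: moments.* Let $R^2=8(d+G^2)$. For $m\in[\frac12,1]$, consider the density proportional to $e^{-f-m\|x\|^2/2}$. Integration by parts and $\langle\nabla f(x),x\rangle\ge-G\|x\|$ give
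$$m\,\mathbb E\|x\|^2\le d+G\,\mathbb E\|x\|\le d+G^2+\tfrac14\mathbb E\|x\|^2.$$
Therefore
$$\mathbb E\|x\|^2\le R^2/2.\tag{10}$$

Let $\tilde p$ be this density for $m=1-R^{-2}\ge7/8$. Put $\bar\beta=1+\beta$. We run the proximal chain for $\tilde p$ from $\mathcal N(0,(m+2\bar\beta)^{-1}I)$, with
$$1/\eta=1+16G^2+8\beta\sqrt d,\qquad\theta=\frac1{1+\eta m}.$$
Coupling with a stationary chain by Lemma 1 and using (10) gives, for all $T$,
$$\big(\mathbb E[\|X_T\|^2\mid X_0=x]\big)^{1/2}\le\|x\|+\sqrt2R.\tag{11}$$

*Step 2: one exact step.* To sample (2), set $w_0=c$ and $w_{i+1}=c-s^2\nabla f(w_i)$. The residual $r_i=\|w_i-w_{i+1}\|/s$ satisfies
$$r_{i+1}\le sG+s^2\beta r_i\le\frac14+\frac{r_i}{8\sqrt d}.$$
Thus $r_i\le\frac27+r_0(8\sqrt d)^{-i}$. Stop at the first $i$ with $r_i\le1/2$, and write $x'=w_i+su$. The required law of $u$ is proportional to $e^{-F}\gamma$, where
$$F(u)=f(w_i+su)+\frac{\langle w_i-c,u\rangle}s.$$
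Since $\|\nabla F(u)\|\le r_i+sG+s^2\beta\|u\|$, Assumption 1 holds and Theorem 1 applies.

By (9), $r_0\le\frac12+s\beta\|c\|$. By (11) and the choice of initial law, $\mathbb E\|c\|=O(R)$ at every step. Also $sR=O(\sqrt d)$, so $\mathbb Er_0=O(1+\beta\sqrt d)$. The number of iterations is $O(1+\log(1+r_0)/\log(8\sqrt d))$. By Jensen's inequality, one proximal step costs $O(\log(2+\beta))$ expected queries.

*Step 3: the density ratio on a ball.* The initial density relative to $\tilde p$ is proportional to $e^{-H}$, where
$$H(x)=\bar\beta\|x\|^2-f(x)+2G^2.$$
From (9),
$$\tfrac{\bar\beta}2\|x\|^2\le H(x)\le2\bar\beta\|x\|^2+3G^2,\qquad\|\nabla H(x)\|\le2G+3\bar\beta\|x\|.$$

Fix $r\ge R$ and points $x,x'$ of norm at most $r$. Couple their chains so that the states at time $T$ satisfy $\|X-X'\|\le2r\theta^T$. By (11), $\mathbb EH(X)\le19\bar\beta r^2$.

Let $\mathbb E_*$ denote expectation under this coupling reweighted by $e^{-H(X)}$. The variables $H(X)$ and $e^{-H(X)}$ have nonpositive covariance, so $\mathbb E_*H(X)\le\mathbb EH(X)$. It follows that $\mathbb E_*\|X\|\le\sqrt{38}\,r\le7r$. By (3) and Jensen's inequality,
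$$\log\frac{h_T(x')}{h_T(x)}=\log\mathbb E_*e^{H(X)-H(X')}\ge-2r\theta^T\big(2G+3\bar\beta(7r+2r)\big)\ge-\tau r^2,$$
where $\tau=56\bar\beta\theta^T$. By symmetry, for every $x$,
$$|\log h_T(x)-\log h_T(0)|\le\tau\max\{R^2,\|x\|^2\}.\tag{12}$$

Suppose that $\tau\le1/8$. For $0\le u\le\tau$, the derivative of $\log\mathbb E_{\tilde p}e^{u\|x\|^2}$ is a second moment covered by (10). Hence $\mathbb E_{\tilde p}e^{\tau\|x\|^2}\le e^{\tau R^2/2}$. Jensen's inequality also gives $\mathbb E_{\tilde p}e^{-\tau\|x\|^2}\ge e^{-\tau R^2/2}$.

Combining these bounds with (12) and $\int h_T\,d\tilde p=1$ gives $|\log h_T(0)|\le\frac32\tau R^2$. Therefore
$$|\log h_T(x)|\le168\,\bar\beta r^2\theta^T\qquad\text{whenever }\|x\|\le r.\tag{13}$$

*Step 4: a random number of steps.* Let $S_0=\{\|x\|\le R\}$, and let $S_j=\{2^{j-1}R<\|x\|\le2^jR\}$ for $j\ge1$. Let $T_j$ be the least integer with
$$168\,\bar\beta\,4^jR^2\theta^{T_j}\le\varepsilon/2.$$
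This ensures $\tau\le1/8$, and $T_j=O(\Lambda(j+\log(2\Lambda d/\varepsilon)))$.

Draw $j\ge0$ with probability $2^{-j-1}$ and run $T_j$ steps. Accept the resulting point $x$ with probability
$$\mathbf 1_{S_j}(x)\,2^{j-1}e^{-\|x\|^2/(2R^2)}.$$
This is at most one, because $ue^{-u^2/2}\le1$. Repeat until acceptance.

On $S_j$, the accepted sub-probability density is
$$\tfrac14\,h_{T_j}(x)\,\tilde p(x)\,e^{-\|x\|^2/(2R^2)}.$$
The product of the last two factors is proportional to $p$. By (13), $|\log h_{T_j}|\le\varepsilon/2$ on $S_j$. Normalizing gives $d_\infty(q,p)\le\varepsilon$.

By (10), $\tilde p(S_0)\ge1/2$, so the acceptance probability is at least $1/(8e)$. Summing $2^{-j-1}T_j$ over $j$ and applying Step 2 gives the stated cost. ∎

### G. Proof of Theorem 5

Let $m=\lfloor\sqrt d/6\rfloor-1$. We may assume $m\ge1$, so $d\ge144$. For $a\in\mathbb R^d$ and $1\le j\le m$, define
$$F_{a,j}(u)=\min\{3,\,(3j+3-\|u-a\|)_+\}.$$
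This function is $1$-Lipschitz and equals $3$ on the unit ball $B(a,1)$. Its gradient vanishes outside the shell
$$\Sigma_j(a)=\{u:3j\le\|u-a\|\le3j+3\}.$$

The function itself vanishes outside $B(a,\sqrt d/2)$. That ball has Gaussian measure at most $\gamma(B(0,\sqrt d/2))\le1/2$, by Anderson's and Chebyshev's inequalities. The normalizing constant of $e^{-F_{a,j}}\gamma$ is therefore at least $1/2$. Consequently, on input $F_{a,j}$, the algorithm outputs a point of $B(a,1)$ with probability at most $2e^{-2}\gamma(B(a,1))$.

Now run the algorithm on $F=0$, and let $X$ be its output. If no query falls in $\Sigma_j(a)$, the same coins produce the same execution on $F_{a,j}$. Thus
$$\Pr\big(X\in B(a,1)\text{ and no query lies in }\Sigma_j(a)\big)\le2e^{-2}\gamma(B(a,1)).$$
Integrate over $a$ and divide by the volume of the unit ball. With $U$ independent and uniform in that ball, we obtain
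$$\Pr\big(\text{no query lies in }\Sigma_j(X+U)\big)\le2e^{-2}<\tfrac12.$$
In expectation, the queries meet at least $m/2$ of the shells $\Sigma_j(X+U)$. Each query lies in at most two of them, so the expected number of queries is at least $m/4$. ∎
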